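\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Plug-and-Play Methods Provably Reach the Posterior Mean with a Second Copy of the Image: Bayes Optimality by Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug-and-Play (PnP) methods reuse one denoiser across many inverse problems. With a proximal denoiser they converge, but only to a critical point of a nonconvex objective, which can be a poor reconstruction. We show that a second copy of the image closes this gap. For every prior with bounded support, we construct one proximal denoiser that acts on pairs of images. It does not depend on the forward operator, and it minimizes a convex loss on ordinary white-noise training pairs. For every forward model that is diagonal in a fixed basis, and under the usual step-size condition, PnP proximal gradient descent with this denoiser converges from any initialization to exactly the posterior mean plus and minus the posterior standard deviation. The convergence is linear. Its rate depends only on the step size and the diameter of the support, however multimodal the prior is. A redundant representation extends the result to CT, multicoil MRI, and arbitrary linear operators. We also determine the exact number of image copies that a linear family of forward models requires. That number is never one.
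\end{abstract}

\section{Introduction}

In a linear inverse problem, an unknown image $X\in\R^n$ is observed through a \emph{forward operator} $A$ as
\begin{equation}\label{eq:model}
y=AX+\epsilon,\qquad \epsilon\sim\mathcal N(0,I).
\end{equation}
We absorb the noise level into $A$. A variational method estimates $X$ by minimizing $\eta f+\varphi$, where $\eta>0$, $\varphi$ is a \emph{regularizer}, and the \emph{data-fidelity term} is
\begin{equation}\label{eq:f}
f(x)=\tfrac12\|Ax-y\|^2=\tfrac12\langle x,Qx\rangle-\langle b,x\rangle+\text{const},\qquad Q=A^TA,\quad b=A^Ty .
\end{equation}
The attraction of this format is its modularity. The regularizer describes images, the data-fidelity term describes the instrument, and either can be replaced without touching the other. We ask whether a modular method can be guaranteed to find the best possible reconstruction.

\subsection{A Bayesian Perspective}

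If $X$ has prior distribution $\mu$, its posterior distribution is
\begin{equation}\label{eq:posterior}
\pi(dx)\propto e^{-f(x)}\mu(dx).
\end{equation}
The mean of $\pi$ is the minimum mean-squared error (MMSE) estimator. No reconstruction has smaller expected squared error, including a network trained end to end for the particular operator $A$. The coordinatewise standard deviations of $\pi$ measure the uncertainty that remains. These two vectors are our targets.

\subsection{Plug-and-Play Proximal Gradient Descent}

PnP methods~\cite{Venk} access the prior only through a denoiser $D$. The proximal gradient version is
\begin{equation}\label{eq:pnp}\tag{PnP-PGD}
x_{k+1}=D\bigl(x_k-\eta\nabla f(x_k)\bigr).
\end{equation}
A Learned Proximal Network (LPN)~\cite{Fang} is a denoiser whose architecture forces it to be a proximal operator. Pritchard and Parhi~\cite{PP} prove that, for a broad class of activations, \eqref{eq:pnp} with an LPN converges to a critical point of $\eta f+\varphi$, however the network was trained. They also report CT reconstructions that get worse as the iteration continues, and they point out that their theory leaves the quality of the limit open.

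Perfect training does not remove this difficulty. Let $\mu$ be uniform on $\{-1,1\}$, let $A=0$, and let $D(z)=\tanh(z/\eta)$ be the exact MMSE denoiser for noise variance $\eta<1$. The posterior mean $0$ is then a repelling fixed point of \eqref{eq:pnp}. Every other starting point is drawn to one of two wrong answers.

\subsection{Existing Methods}

One line of work represents posterior means variationally. Gribonval~\cite{Grib} showed that the MMSE denoiser is a proximal operator. Gribonval and Machart~\cite{GM} extended this to inverse problems, with a regularizer that depends on $A$ and on the noise. In general one regularizer does not reproduce the posterior mean even at two noise levels~\cite{Liu}. The optimal Tikhonov regularizer is independent of $A$, but it gives only the best affine estimator~\cite{Alberti}.

A second line analyzes PnP with the MMSE denoiser. Stationarity guarantees and rates appear in~\cite{Xu,PP25}. For log-concave priors, Pesme et al.~\cite{Pesme} use MMSE denoisers to compute maximum a posteriori estimates. Wolf et al.~\cite{Wolf} prove recovery bounds under conditioning assumptions and conclude that the MMSE denoiser should be matched to the forward model.

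A third line aims directly at the posterior mean. Langevin PnP methods~\cite{Laumont} average random samples from an approximation of $\pi$, and such dynamics can take exponentially long to cross between separated modes. Message-passing methods~\cite{VAMP} can be asymptotically optimal when $A$ is large and random. We know of no earlier deterministic PnP method with an operator-independent denoiser that converges to the posterior mean for arbitrary priors.

Several of our ingredients are classical. Relative entropy as a function of means and variances is the free energy of variational inference~\cite{OW,WJ}. Forward-backward splitting has been applied to distributions and to Gaussian approximations~\cite{Salim,Diao}, with global guarantees for log-concave targets. The exponent in our loss is the concomitant scale criterion of Huber~\cite{Huber}. The rate in Section~\ref{sec:copies} follows the hidden convexity argument of~\cite{FHH}.

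\subsection{Contributions}

We run \eqref{eq:pnp} on two images $x^\pm=m\pm s$. Each takes its own gradient step, and one denoiser processes them jointly. Let $R$ be the diameter of the support of $\mu$, and put $\beta\coloneqq R^2/\eta$.

\paragraph{A proximal denoiser defined without forward operators.}
In Section~\ref{sec:denoiser} we construct the two-copy denoiser. It is a proximal operator, it extends the MMSE denoiser, and it is the unique minimizer of an explicit convex loss for removing white Gaussian noise of variance $\eta$ (Proposition~\ref{prop:denoiser}).

\paragraph{Global linear convergence to the posterior mean.}
Our main result is Theorem~\ref{thm:main}. For every diagonal $Q$ with $\eta\|Q\|\le1$ and every $y$, the pair $(m_k,s_k)$ converges to the posterior mean and standard deviation. Reducing the initial error by a factor $\varepsilon$ takes $O((1+\beta^2)\log((1+\beta)/\varepsilon))$ iterations. The prior need not be log-concave or have a density, and the bound does not involve the number or the weights of its modes.

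\paragraph{MRI, CT, arbitrary operators, and LPNs.}
In a redundant representation, one denoiser handles all sampling patterns of a given scanner, and even all linear operators (Corollary~\ref{cor:lift}). A finite LPN suffices to make every critical point close to the Bayes estimate (Corollary~\ref{cor:lpn}).

\paragraph{The exact number of copies.}
Suppose that $r$ matrix-vector products are needed to identify $Q$ within a linear family. Then $r+1$ copies of the image suffice, with a proximal denoiser. With $r$ copies there is a prior for which the fixed points of every denoiser are, in the worst case, essentially no better than a constant guess (Theorem~\ref{thm:copies}).

\section{Preliminaries}

Throughout, $\mu$ has compact support $\mathcal X\subset\R^n$ of diameter $R>0$. We assume that no coordinate is constant under $\mu$, since constant coordinates can be deleted. For a probability measure $\nu$ on $\mathcal X$, write $m(\nu)$ for its mean, $s(\nu)$ for its vector of coordinatewise standard deviations, and $p(\nu)\coloneqq(m(\nu),s(\nu))$. Note that $\|x-m(\nu)\|\le R$ for all $x\in\mathcal X$. Inequalities between vectors are coordinatewise.

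\begin{definition}[Proximal operator]
For a proper lower semicontinuous function $\varphi$, let $\prox_\varphi(v)\coloneqq\argmin_p\{\varphi(p)+\frac12\|p-v\|^2\}$.
\end{definition}

We write $H(\nu|\mu)=\int\log\frac{d\nu}{d\mu}\,d\nu$ for relative entropy. It is lower semicontinuous on the weakly compact set of probability measures on $\mathcal X$, and strictly convex in $\nu$ where it is finite. For bounded $g$, the Gibbs variational principle states that
\begin{equation}\label{eq:gibbs}
\log\E_\mu e^{g}=\max_\nu\{\E_\nu g-H(\nu|\mu)\},
\end{equation}
with unique maximizer $\nu\propto e^g\mu$; see~\cite[Section 1.4]{DE}. We also use Pinsker's inequality $\TV(\nu,\nu')^2\le H(\nu|\nu')/2$ and the coupling bound $\|m(\nu)-m(\nu')\|\le R\TV(\nu,\nu')$.

The next lemma records three ways in which entropy controls moments. Part (ii) is a form of the Hellinger bound of~\cite{Nish}. Let
\[
h(a,c)\coloneqq a\log(a/c)-a+c\ge0 .
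\]

\begin{lemma}\label{lem:moments}
Let $p(\nu)=(m,s)$ and $p(\nu')=(m',s')$ with $s,s'>0$, and let $\kappa=H(\nu|\nu')<\infty$. Then the following hold:
\begin{enumerate}[label=\normalfont(\roman*)]
\item $\|p(\nu)-p(\nu')\|^2\le3R^2\kappa$.
\item $\log\bigl(1+(m_i-m_i')^2/(s_i+s_i')^2\bigr)\le\kappa$ for every $i$.
\item $\sum_i h\bigl(s_i^2+(m_i-m_i')^2,\,s_i'^2\bigr)\le R^2\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u,v$ be the square roots of the densities of $\nu,\nu'$ with respect to a common dominating measure, and work in $L^2$ of that measure. Jensen's inequality gives $\theta\coloneqq\langle u,v\rangle\ge e^{-\kappa/2}$, so $\|u-v\|^2\le\kappa$.

(i) We have $s_i\le\|(x_i-m_i')u\|\le s_i'+\|(x_i-m_i')(u-v)\|$, and the same holds with the two measures exchanged. Squaring and summing gives $\|s-s'\|^2\le2R^2\kappa$. Pinsker's inequality gives $\|m-m'\|^2\le R^2\kappa/2$.

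(ii) The function $(x_i-m_i)u$ has norm $s_i$ and is orthogonal to $u$. Likewise $(x_i-m_i')v$ has norm $s_i'$ and is orthogonal to $v$. Hence
\[
|m_i-m_i'|\,\theta=\bigl|\langle(x_i-m_i)u,v\rangle-\langle u,(x_i-m_i')v\rangle\bigr|\le(s_i+s_i')\sqrt{1-\theta^2}.
\]
The argument of the logarithm in (ii) is therefore at most $\theta^{-2}\le e^\kappa$.

(iii) Put $c_i(x)=(x_i-m_i')^2$. Since $h$ is convex and positively homogeneous, $h(\int c_iu^2,\int c_iv^2)\le\int c_i\,h(u^2,v^2)$. Sum over $i$, and use $\sum_ic_i\le R^2$ and $\int h(u^2,v^2)=\kappa$.
\end{proof}

\section{Two-Copy Denoisers}\label{sec:denoiser}

We describe a pair of images $x^\pm=m\pm s$ by $p=(m,s)$. This change of variables is a multiple of an orthogonal map, so it takes proximal operators to proximal operators.

\begin{definition}[Two-copy denoiser]\label{def:denoiser}
The \emph{two-copy regularizer} of $\mu$ is
\begin{equation}\label{eq:phi}
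\varphi(m,s)\coloneqq\eta\min\{H(\nu|\mu):m(\nu)=m,\ s(\nu)=s\},
\end{equation}
with $\min\emptyset=+\infty$. The \emph{two-copy denoiser} is $D\coloneqq\prox_\varphi$.
\end{definition}

By weak compactness, $\varphi$ is lower semicontinuous and its domain is a bounded subset of $\{s\ge0\}$. It is usually nonconvex. For the prior on $\{-1,1\}$ above, its domain is the upper half of the unit circle. The second copy lets the iterates travel between the two modes along this arc.

Although \eqref{eq:phi} optimizes over distributions, $D$ solves an ordinary denoising problem. Let $Z=X+\sqrt\eta\,W$, where $X\sim\mu$ and $W\sim\mathcal N(0,I)$ are independent. Let $\mu_z\propto e^{-\|x-z\|^2/(2\eta)}\mu$ be the law of $X$ given $Z=z$. For $u\ge0$ and $s>0$, define the loss
\begin{equation}\label{eq:loss}
\ell_u(x;m,s)\coloneqq\exp\Biggl(\frac1{2\eta}\sum_{i=1}^nu_i\biggl(\frac{(x_i-m_i)^2}{s_i}+s_i\biggr)\Biggr).
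\end{equation}
It is jointly convex in $(m,s)$.

\begin{proposition}[Characterization by denoising]\label{prop:denoiser}
Let $z\in\R^n$ and $u\ge0$. Then $D(z,u)$ is a single point $(m,s)$ with $s>0$, and the following hold:
\begin{enumerate}[label=\normalfont(\roman*)]
\item $(m,s)=p(\nu)$, where $\nu(dx)\propto\ell_u(x;m,s)\,\mu_z(dx)$. In particular, the first component of $D(z,0)$ is the MMSE denoiser.
\item If $u>0$, then $(m,s)$ is the unique minimizer of $\E[\ell_u(X;\cdot,\cdot)\mid Z=z]$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\|m(\nu)-z\|^2+\|s(\nu)\|^2=\E_\nu\|x-z\|^2$. Thus the points of $\prox_\varphi(z,u)$ are the values $p(\nu)$ at the minimizers of
\[
G(\nu)\coloneqq\eta H(\nu|\mu_z)-\langle u,s(\nu)\rangle .
\]
Put $g_{m,s}\coloneqq\eta\log\ell_u(\cdot\,;m,s)$, omitting the terms with $u_i=0$. For every $\nu'$, direct expansion gives
\begin{equation}\label{eq:envelope}
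\E_{\nu'}g_{m,s}=\langle u,s(\nu')\rangle+\sum_{i:u_i>0}\frac{u_i}{2s_i}\Bigl((m_i(\nu')-m_i)^2+(s_i(\nu')-s_i)^2\Bigr).
\end{equation}
Each $s_i(\cdot)$ is continuous and concave. Hence $G$ is lower semicontinuous and strictly convex, and it has a unique minimizer $\nu$. Write $(m,s)=p(\nu)$.

Suppose that $u_i>0$ and $s_i=0$. Replacing $\nu$ by $(1-t)\nu+t\mu_z$ raises $s_i$ to at least $\sqrt t\,s_i(\mu_z)$, while the other terms of $G$ increase by at most $O(t)$. This contradicts minimality for small $t$. So $g\coloneqq g_{m,s}$ is well defined.

Let $\nu'$ have finite relative entropy, and put $\nu_t=(1-t)\nu+t\nu'$. By \eqref{eq:envelope}, $\langle u,s(\nu_t)\rangle=\E_{\nu_t}g+O(t^2)$. Convexity of $H$ now gives
\[
0\le\frac{G(\nu_t)-G(\nu)}t\le\bigl(\eta H(\nu'|\mu_z)-\E_{\nu'}g\bigr)-\bigl(\eta H(\nu|\mu_z)-\E_\nu g\bigr)+O(t).
\]
Let $t\to0$. By \eqref{eq:gibbs}, $\nu\propto e^{g/\eta}\mu_z$. This measure is equivalent to $\mu$, so $s>0$, and (i) follows.

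For any $(m',s')$ with $s'>0$, equations \eqref{eq:gibbs} and \eqref{eq:envelope} give
\[
\eta\log\E_{\mu_z}e^{g_{m',s'}/\eta}\ge\E_\nu g_{m',s'}-\eta H(\nu|\mu_z)\ge\E_\nu g-\eta H(\nu|\mu_z)=\eta\log\E_{\mu_z}e^{g/\eta}.
\]
When $u>0$, the second inequality is strict unless $(m',s')=(m,s)$. This proves (ii).
\end{proof}

\begin{remark}[Training]
Draw $U$ uniformly from $(0,R)^n$, independently of $(X,W)$. By (ii), $D$ is the unique measurable minimizer, up to null sets, of
\begin{equation}\label{eq:training}
\widehat D\longmapsto\E\,\ell_U\bigl(X;\widehat D(X+\sqrt\eta\,W,\,U)\bigr).
\end{equation}
By uniqueness and compactness, $D$ is continuous on $\{u\ge0\}$, so \eqref{eq:training} determines it on $\R^n\times[0,R]^n$. This set contains every input that the algorithm below uses when it is started from $s_0=0$. The objective involves one noise level and no forward operator.
\end{remark}

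\section{Convergence Analysis of Two-Copy Algorithms}

\subsection{Diagonal Forward Models}

We first take $Q$ to be diagonal. After a fixed orthogonal change of basis, this covers inpainting, denoising with unequal variances, periodic deblurring, and single-coil Cartesian MRI of real images. Gradient steps on the two copies give
\[
x^\pm-\eta\nabla f(x^\pm)=\bigl(m-\eta\nabla f(m)\bigr)\pm(I-\eta Q)s,
\]
so \eqref{eq:pnp} becomes Algorithm~\ref{alg:two}.

\begin{algorithm}[H]
\caption{Two-Copy PnP-PGD}\label{alg:two}
\begin{algorithmic}[1]
\REQUIRE Initial point $p_0=(m_0,s_0)$ with $s_0\ge0$, quadratic $f$ with diagonal Hessian $Q$ and $\eta\|Q\|\le1$, denoiser $D$ from Definition~\ref{def:denoiser}.
\FOR{$k=0,1,\dots$}
\STATE $p_{k+1}=(m_{k+1},s_{k+1})\coloneqq D\bigl(m_k-\eta\nabla f(m_k),\ (I-\eta Q)s_k\bigr)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The two copies may start out equal. The condition $s_0\ge0$ loses no generality, since it holds after one proximal step from any point. We allow $Q$ to have negative entries, which will be useful in Section~\ref{sec:lift}.

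\begin{theorem}[Convergence to the posterior mean]\label{thm:main}
Let $\pi\propto e^{-f}\mu$ and $p^*=(m(\pi),s(\pi))$. Put $\beta=R^2/\eta$ and $N=1+(80\beta)^2$. The iterates of Algorithm~\ref{alg:two} satisfy
\begin{equation}\label{eq:rate}
\|p_k-p^*\|^2\le3\beta\Bigl(1+\frac1N\Bigr)^{1-k}\|p_0-p^*\|^2\qquad\text{for all }k\ge1 .
\end{equation}
\end{theorem}

Descent of the objective is not enough to prove this. Near a wrong mode, $s_k$ and the decrease per step can both be exponentially small in $\beta$. During such a phase $s_k$ grows geometrically, so we add a second Lyapunov function that is sensitive to $\log s_k$. That function also depends on $m_k$. The following lemma shows that the change caused by moving $m_k$ is paid for by relative entropy. Put
\[
\Phi(w,s)\coloneqq\tfrac12h(w,s^2).
\]

\begin{lemma}\label{lem:scalar}
Let $\sigma,s,s'>0$ and $e,e'\in\R$, and set
\begin{gather*}
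w=\sigma^2+e^2,\qquad w'=\sigma^2+e'^2,\qquad M^2=\max\{w,w',s^2,s'^2\},\\
a^2=\max\{e^2+(s-\sigma)^2,\ e'^2+(s'-\sigma)^2\}.
\end{gather*}
If $\kappa\ge\log\bigl(1+(e-e')^2/(s+s')^2\bigr)$, then
\begin{equation}\label{eq:scalar}
w-\frac s{s'}w'+s'(s-s')\le\Phi(w,s)-\Phi(w',s')+14aM\sqrt\kappa+2M^2\kappa .
\end{equation}
\end{lemma}

\begin{proof}
Let $S=\max\{s,s'\}$ and $\delta=|e-e'|$. Put $\tilde w=w'$ if $s'\le s$, and $\tilde w=w$ otherwise. In these two cases, respectively, write
\[
w-\frac s{s'}w'=(w-w')+w'\Bigl(1-\frac s{s'}\Bigr),\qquad
w-\frac s{s'}w'=\frac s{s'}(w-w')+w\Bigl(1-\frac s{s'}\Bigr).
\]
We have $1-s/s'\le\log(s'/s)$ and $s'(s-s')\le(s^2-s'^2)/2$. In both cases the left side of \eqref{eq:scalar} is therefore at most
\[
|w-w'|+\Phi(\tilde w,s)-\Phi(\tilde w,s')=\Phi(w,s)-\Phi(w',s')+\mathcal R,
\]
where $\mathcal R\coloneqq|w-w'|+\Phi(w',S)-\Phi(w,S)$.

Let $\xi$ run from $e$ to $e'$, and put $t=(\sigma^2+\xi^2)^{1/2}$. Then $|\xi|\le a$ and $|\xi|\le t\le M$. Since $\partial_w\Phi(t^2,S)=\log(t/S)$, integration in $\xi$ gives
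\[
\mathcal R\le2\delta\max_\xi|\xi|\bigl(1+|\log(t/S)|\bigr).
\]
If $t<S$, then $|\xi|\log(S/t)\le t\log(S/t)\le S-t\le S-\sigma\le a$. If $t\ge S$, then $|\xi|\log(t/S)\le\min\{a,M\}\log(M/S)$. Hence
\begin{equation}\label{eq:remainder}
\mathcal R\le4a\delta+2\min\{a,M\}\,\delta\log(M/S).
\end{equation}

Let $L=(S^2+\delta^2/4)^{1/2}$. Since $\delta\le2M$, we have $L\le\sqrt2M$. Since $s+s'\le2S$, the hypothesis gives
\[
\kappa\ge\log(L^2/S^2)\ge1-S^2/L^2=\delta^2/(4L^2).
\]
Thus $\delta\le2L\sqrt\kappa\le3M\sqrt\kappa$. Using also $2L\log(M/L)\le M$, we obtain
\[
\delta\log(M/S)=\delta\log(M/L)+\delta\log(L/S)\le M\sqrt\kappa+M\kappa .
\]
Substituting these two bounds into \eqref{eq:remainder} gives $\mathcal R\le14aM\sqrt\kappa+2M^2\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T_i\in[0,2]$ be the diagonal entries of $I-\eta Q$. For $k\ge1$, let $\nu_k$ be the measure from Proposition~\ref{prop:denoiser}(i) with $p(\nu_k)=p_k$, and define
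\[
E_k\coloneqq H(\nu_k|\pi),\qquad J_k\coloneqq H(\pi|\nu_k),\qquad d_k\coloneqq E_k-E_{k+1}.
\]
All these measures have densities with respect to $\mu$ that are bounded above and away from zero, so the entropies are finite. We write $p_{k,i}=(m_{k,i},s_{k,i})\in\R^2$, and likewise $p_i(\nu)$.

\paragraph{A three-point identity.}
For $z=m_k-\eta\nabla f(m_k)$, we have
\[
\tfrac12\|x-z\|^2=\eta f(x)+\tfrac12\sum_iT_i(x_i-m_{k,i})^2+\text{const}.
\]
Proposition~\ref{prop:denoiser}(i), with $u_i=T_is_{k,i}$, therefore gives
\begin{equation}\label{eq:density}
2\eta\log\frac{d\nu_{k+1}}{d\pi}(x)=\sum_iT_i\Bigl[\frac{s_{k,i}}{s_{k+1,i}}(x_i-m_{k+1,i})^2-(x_i-m_{k,i})^2\Bigr]+\text{const}.
\end{equation}
This already shows that the measure associated with a fixed point is $\pi$. Now let $H(\nu|\pi)<\infty$ and integrate \eqref{eq:density} against $\nu-\nu_{k+1}$. After completing the squares, we obtain
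\begin{multline}\label{eq:three}
2\eta\bigl[H(\nu|\pi)-H(\nu|\nu_{k+1})-E_{k+1}\bigr]\\
=\sum_iT_i\Bigl[\frac{s_{k,i}}{s_{k+1,i}}\|p_i(\nu)-p_{k+1,i}\|^2+\|p_{k,i}-p_{k+1,i}\|^2-\|p_i(\nu)-p_{k,i}\|^2\Bigr].
\end{multline}
Taking $\nu=\nu_k$ makes the right side nonnegative. Taking $\nu=\pi$ and $k=0$ bounds the first iterate. These choices give
\begin{equation}\label{eq:descent}
H(\nu_k|\nu_{k+1})\le d_k\quad(k\ge1),\qquad E_1+J_1\le\|p_0-p^*\|^2/\eta .
\end{equation}

\paragraph{A second Lyapunov function.}
For $k\ge1$, put
\[
w_{k,i}\coloneqq s_i(\pi)^2+(m_{k,i}-m_i(\pi))^2,\qquad P_k\coloneqq\frac1\eta\sum_iT_i\,\Phi(w_{k,i},s_{k,i}).
\]
Lemma~\ref{lem:moments}(iii), applied to $(\pi,\nu_k)$, gives
\begin{equation}\label{eq:PJ}
0\le P_k\le\beta J_k .
\end{equation}
Take $\nu=\pi$ in \eqref{eq:three}, change the sign, and expand. Discarding the terms $-T_i(m_{k,i}-m_{k+1,i})^2$ leaves
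\begin{equation}\label{eq:star}
2\eta(E_{k+1}+J_{k+1})\le\sum_iT_i\Bigl[w_{k,i}-\frac{s_{k,i}}{s_{k+1,i}}w_{k+1,i}+s_{k+1,i}(s_{k,i}-s_{k+1,i})\Bigr].
\end{equation}
Apply Lemma~\ref{lem:scalar} to the $i$th bracket, with $\sigma=s_i(\pi)$, $s=s_{k,i}$, $e=m_{k,i}-m_i(\pi)$, and primes denoting step $k+1$. By Lemma~\ref{lem:moments}(ii) and \eqref{eq:descent}, we may take $\kappa=d_k$ in every coordinate.

Let $M_i$ and $a_i$ be the corresponding quantities in that lemma. Both $\sum_iw_{k,i}=\E_\pi\|x-m_k\|^2$ and $\|s_k\|^2$ are at most $R^2$. Together with Lemma~\ref{lem:moments}(i), this gives
\[
\sum_iM_i^2\le4R^2,\qquad\sum_ia_i^2\le3R^2(E_k+E_{k+1})\le6R^2E_k .
\]
By Cauchy--Schwarz, $T_i\le2$, and $d_k\le E_k$, the error terms sum to at most
\[
56\sqrt6\,R^2\sqrt{E_kd_k}+16R^2d_k\le160R^2\sqrt{E_kd_k}.
\]
Dividing \eqref{eq:star} by $\eta$, we conclude that
\begin{equation}\label{eq:key}
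2(E_{k+1}+J_{k+1})\le P_k-P_{k+1}+160\beta\sqrt{E_kd_k}.
\end{equation}

\paragraph{Contraction.}
We have $160\beta\sqrt{E_kd_k}\le E_k+(80\beta)^2d_k=E_{k+1}+Nd_k$. Put $\mathcal L_k\coloneqq P_k+NE_k$. Since $\beta\le N$, \eqref{eq:PJ} gives $\mathcal L_k\le N(E_k+J_k)$. Then \eqref{eq:key} yields
\[
\mathcal L_k-\mathcal L_{k+1}\ge E_{k+1}+2J_{k+1}\ge\mathcal L_{k+1}/N .
\]
It follows that
\[
E_k\le\mathcal L_k/N\le(1+1/N)^{1-k}(E_1+J_1).
\]
Combining this with \eqref{eq:descent} and Lemma~\ref{lem:moments}(i) proves \eqref{eq:rate}.
\end{proof}

\subsection{MRI, CT, and Arbitrary Operators}\label{sec:lift}

Theorem~\ref{thm:main} allows priors supported on a subspace, so it also applies to redundant representations of the image. Fix a matrix $A_0$, let $Bx\coloneqq(x,A_0x)$, and let $D_B$ be the two-copy denoiser of the law of $BX$.

\begin{corollary}\label{cor:lift}
In each of the following cases there is a quadratic $\tilde f$ with diagonal Hessian and $\tilde f\circ B=f$. Algorithm~\ref{alg:two}, run with $\tilde f$ and $D_B$, converges to the posterior mean and standard deviation of $BX$. It satisfies \eqref{eq:rate} with $\beta=\|B\|^2R^2/\eta$.
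\begin{enumerate}[label=\normalfont(\roman*)]
\item $A=\Lambda A_0$, where $\Lambda$ is any diagonal matrix with $\eta\|\Lambda\|^2\le1$.
\item The rows of $A_0$ are $e_i+e_j$ for $i<j$, and $A$ is any operator with $\eta\max_i\sum_j|Q_{ij}|\le1$. Here $\|B\|^2=2n-1$, and the limit determines the full posterior covariance.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), take $\tilde f(x,v)=\frac12\|\Lambda v-y\|^2$. In case (ii), use
\[
\langle x,Qx\rangle=\sum_{i<j}Q_{ij}(x_i+x_j)^2+\sum_i\Bigl(Q_{ii}-\sum_{j\ne i}Q_{ij}\Bigr)x_i^2 .
\]
In both cases the Hessian of $\tilde f$ has norm at most $1/\eta$. Tilting the law of $BX$ by $e^{-\tilde f}$ gives the image of $\pi$ under $B$, so Theorem~\ref{thm:main} applies. In case (ii), $B^TB=(n-1)I+\mathbf 1\mathbf 1^T$, and the variances of $X_i$, $X_j$, and $X_i+X_j$ determine $\Cov(X_i,X_j)$.
\end{proof}

In case (i), the rows of $A_0$ are all the measurements that a scanner could take, and $\Lambda$ selects and weights them. One denoiser thus serves every choice of views and noise levels in CT, or every sampling mask in multicoil MRI with given coil maps. The first block of the limit is the posterior mean image together with its pixelwise standard deviation.

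\subsection{Learned Proximal Networks}

A ReLU LPN is a selection of $\partial\psi+\alpha I$, where $0<\alpha<1$ and $\psi$ is an input convex ReLU network. For a least-squares fidelity with $\eta\|Q\|<1$, the resulting iteration \eqref{eq:pnp} converges from every initial point to a critical point of its objective~\cite[Propositions 3.4 and 4.4]{PP}. The critical points are the solutions of
\begin{equation}\label{eq:critical}
p\in\partial\psi(v)+\alpha v,\qquad v=p-\eta\nabla\bar f(p),
\end{equation}
where for two copies the fidelity is $\bar f(m,s)=f(m)+\frac12\|As\|^2$.

\begin{corollary}[An LPN without bad critical points]\label{cor:lpn}
For all $\varepsilon,b_0>0$, there is one ReLU LPN on $\R^{2n}$ with the following property. For every problem \eqref{eq:f} with $Q$ diagonal, $\eta\|Q\|<1$, and $\|b\|\le b_0$, every critical point is within $\varepsilon$ of $p^*$. In particular, so is the limit of the iteration from any initial point.
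\end{corollary}

\begin{proof}
Let $\Psi(v)=\max_p\{\langle p,v\rangle-\frac12\|p\|^2-\varphi(p)\}$. The slopes of these affine functions lie in a half-ball $C=\{(m,s):\|(m,s)\|\le\rho,\ s\ge0\}$. A countable dense subset of the graph of $\varphi$ gives affine functions $l_1,l_2,\dots$ with slopes in $C$ and supremum $\Psi$. Put $\psi_j=\max\{l_1,\dots,l_j,-j\}$ and $\alpha_j=1/(j+1)$. Then $\psi_j+\frac{\alpha_j}2\|\cdot\|^2\to\Psi$ locally uniformly.

The function $\psi_j+j$ is an input convex ReLU network. Indeed, it is the output $z_j$ of the recursion $z_0=0$, $z_i=\mathrm{ReLU}(z_{i-1}+l_i-l_{i+1})$, in which $l_{j+1}$ is replaced by $-j$.

Suppose that each of these LPNs fails. Then for each $j$ there are $Q_j$, $b_j$, and a solution $p_j$ of \eqref{eq:critical} at distance more than $\varepsilon$ from the corresponding target $p_j^*$. Since $\|p_j\|\le\rho+\alpha_j(\|p_j\|+\eta b_0)$, a subsequence of $(Q_j,b_j,p_j)$ converges to some $(Q,b,p)$. Passing to the limit gives $p=(m,s)\in C$ and $p\in\partial\Psi(v)$, where the second component of $v$ is $(I-\eta Q)s\ge0$.

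The set $\partial\Psi(v)$ is the convex hull of the maximizers that define $\Psi(v)$~\cite[Theorem D.4.4.2]{HL}. By Proposition~\ref{prop:denoiser}, it is the single point $D(v)$. So $p$ is a fixed point of Algorithm~\ref{alg:two}, and $p=p^*$ by Theorem~\ref{thm:main}. But $p_j^*\to p^*$ along the subsequence, a contradiction.
\end{proof}

\section{The Number of Copies}\label{sec:copies}

Corollary~\ref{cor:lift} changes the representation of the image. We now keep the representation fixed and ask how many copies are needed. For $\bx=(x^1,\dots,x^K)$, the $K$-copy iteration is
\begin{equation}\label{eq:K}
\bx_{k+1}=D\bigl(x_k^1-\eta\nabla f(x_k^1),\dots,x_k^K-\eta\nabla f(x_k^K)\bigr).
\end{equation}
We use the norm $\|\bx\|_K^2=\frac1K\sum_j\|x^j\|^2$, which changes regularizers only by a factor of $K$.

Let $\mathcal Q$ be a linear space of symmetric matrices that contains $I$. Call a problem \eqref{eq:f} \emph{admissible} if $Q\in\mathcal Q$ and $\eta\|Q\|\le1$. Let $r(\mathcal Q)\ge1$ be the least number of vectors $v_1,\dots,v_r$ such that $Q\mapsto(Qv_1,\dots,Qv_r)$ is injective on $\mathcal Q$.

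\begin{theorem}[The exact number of copies]\label{thm:copies}
The following hold:
\begin{enumerate}[label=\normalfont(\roman*)]
\item Let $K\ge r(\mathcal Q)+1$. There is a constant $C=C(\mathcal Q,K)$ such that for every $\mu$ and $\eta$ there is a regularizer $\varphi$ with the following property. Let $D$ be any map that is everywhere within distance $\delta\ge0$ of a selection of $\prox_\varphi$. For every admissible problem there is a point $\bx^*$ such that, for all $\bx_0$ and $k\ge1$, the average $\bar x_k$ of the copies satisfies
\[
\|\bar x_k-m(\pi)\|\le\sqrt\beta\Bigl(1-\frac1{C(1+\beta)}\Bigr)^{k-1}\|\bx_0-\bx^*\|_K+C(1+\beta)\delta .
\]
\item Let $K\le r(\mathcal Q)$ and $0<\varepsilon<1/2$. There are $\eta>0$ and a finitely supported prior on $\{0\}\cup\{x:\|x-e_1\|\le\varepsilon\}$ with the following property. Let $D$ be any map for which \eqref{eq:K} has a fixed point on every admissible problem, and let $g:(\R^n)^K\to\R^n$ be any readout. Then some admissible problem has a fixed point $\bx$ with
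\[
\|g(\bx)-m(\pi)\|\ge\tfrac12-\varepsilon .
\]
\end{enumerate}
\end{theorem}

For the prior in (ii), the constant guess $e_1/2$ is always within $\frac12+\varepsilon$ of the posterior mean.

\begin{proof}
\emph{Sufficiency.}
An orthogonal change of basis across the copies identifies $\bx$ with a pair $(m,V)\in\R^n\times\R^{n\times(K-1)}$, where $m$ is the average of the copies and
\[
\|\bx\|_K^2=\|m\|^2+\|V\|_F^2,\qquad\bar f(\bx)\coloneqq\frac1K\sum_jf(x^j)=f(m)+\tfrac12\langle Q,VV^T\rangle .
\]
Let $\Pi$ be the orthogonal projection onto $\mathcal Q$, and put $\Gamma(V)=\Pi(VV^T)$. Choose $V_0$ so that $Q\mapsto QV_0$ is injective on $\mathcal Q$. The derivative of $\Gamma$ at $V_0$ has adjoint $Q\mapsto2QV_0$, so it maps onto $\mathcal Q$. By the implicit function theorem, $\Gamma$ has an $L$-Lipschitz right inverse $\Sigma$ on a closed ball of some radius $a>0$ around $\Gamma(V_0)$.

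Since $\|\Cov\nu\|_F\le R^2$, we may put $\lambda=R/\sqrt a$ and define
\[
V(\nu)\coloneqq\lambda\,\Sigma\bigl(\Gamma(V_0)+\lambda^{-2}\Pi\Cov\nu\bigr),\qquad\bx(\nu)\coloneqq(m(\nu),V(\nu)).
\]
Then $\Gamma(V(\nu))=\lambda^2\Gamma(V_0)+\Pi\Cov\nu$. Hence, for every admissible problem, $\bar f(\bx(\nu))-\E_\nu f$ does not depend on $\nu$. Computing moments about a point of $\mathcal X$ shows that $\|\Cov\nu-\Cov\nu'\|_F\le4R^2\TV(\nu,\nu')$. Therefore
\begin{equation}\label{eq:lip}
\|\bx(\nu)-\bx(\nu')\|_K\le cR\TV(\nu,\nu'),\qquad c\coloneqq1+4L\sqrt a .
\end{equation}

Let $\varphi(\bx)=\eta\min\{H(\nu|\mu):\bx(\nu)=\bx\}$. This function is lower semicontinuous, has bounded domain, and does not depend on $f$. Up to an additive constant, $\eta\bar f+\varphi$ equals $\eta E$, where
\[
E(\bx)\coloneqq\min\{H(\nu|\pi):\bx(\nu)=\bx\}.
\]
Let $\tilde\bx_{k+1}$ be the exact proximal point that $\bx_{k+1}$ approximates, and put $E_k=E(\tilde\bx_k)$. The point $\tilde\bx_{k+1}$ minimizes $\eta E(\bx)$ plus the quadratic form of $\frac12(I-\eta Q)$ evaluated at $\bx-\bx_k$. Since $0\preceq I-\eta Q\preceq I$,
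\begin{equation}\label{eq:proxineq}
\eta E_{k+1}\le\eta E(\bx)+\tfrac12\|\bx-\bx_k\|_K^2\qquad\text{for all }\bx .
\end{equation}
With $\bx^*\coloneqq\bx(\pi)$, this gives $E_1\le\|\bx_0-\bx^*\|_K^2/(2\eta)$.

For $k\ge1$, let $\nu_k$ attain $E_k$, let $t=1/(c^2(1+\beta))$, and take $\bx=\bx((1-t)\nu_k+t\pi)$ in \eqref{eq:proxineq}. Convexity gives $E(\bx)\le(1-t)E_k$. By \eqref{eq:lip} and Pinsker's inequality, $\frac12\|\bx-\bx_k\|_K^2\le\frac12c^2R^2t^2E_k+\delta^2$. Thus
\[
E_{k+1}\le(1-t/2)E_k+\delta^2/\eta,\qquad\text{and so}\qquad E_k\le(1-t/2)^{k-1}E_1+\frac{2\delta^2}{\eta t}.
\]
Finally, $\|\bar x_k-m(\pi)\|\le R\sqrt{E_k/2}+\delta$. This proves (i) with $C=4c^2$.

\medskip\noindent\emph{Necessity.}
Choose a finite set $S$ within distance $\varepsilon/2$ of $e_1$ on which no nonzero polynomial of degree at most two vanishes identically. Let $\pi_0$ put mass $1-\varepsilon/4$ at $0$ and spread the rest uniformly over $S$. On the polynomials $q$ of degree at most two with $q(0)=0$, the quantity $\|q\|_S=\max_S|q|$ is a norm.

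Choose $M$ so large that $\min_Sq=-M$ implies that the normalized measure $e^{-q}\pi_0$ gives $S$ mass at least $1-\varepsilon/4$. Then choose $\eta$ so small that $\|q\|_S\le M$ implies $\eta\|\nabla^2q\|\le1/4$. Put $f_0(x)=\|x\|^2/(4\eta)$ and $\mu\propto e^{f_0}\pi_0$. The problem $f_0$ is admissible, and its posterior is $\pi_0$.

Let $\bx$ be a fixed point for $f_0$. There are only $K-1<r(\mathcal Q)$ differences $x^j-x^1$ with $j\ge2$, so some nonzero $\Delta\in\mathcal Q$ annihilates all of them. Let
\[
q(x)=\tau\bigl(\langle x-x^1,\Delta(x-x^1)\rangle-\langle x^1,\Delta x^1\rangle\bigr),
\]
with $\tau\in\R$ chosen so that $\|q\|_S=M=-\min_Sq$. The Hessian of $f_1\coloneqq f_0+q$ lies in $\mathcal Q$, between $I/(4\eta)$ and $3I/(4\eta)$. So, up to a constant, $f_1$ is the fidelity of an admissible problem.

Since $\nabla q$ vanishes at every $x^j$, the point $\bx$ is also a fixed point for $f_1$. The posterior mean is within $\varepsilon$ of $0$ for $f_0$, and within $\varepsilon$ of $e_1$ for $f_1$. Hence $g(\bx)$ is at distance at least $\frac12-\varepsilon$ from one of them.
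\end{proof}

\begin{remark}[Examples]
For diagonal matrices $r=1$, so the two copies of Theorem~\ref{thm:main} are necessary. For block-diagonal matrices with blocks of size $d$, we have $r=d$. Indeed, stacked identity matrices recover every block, while fewer than $d$ vectors are annihilated by a rank-one matrix in the first block. In particular, the family of all operators needs exactly $n+1$ copies. A symmetric two-dimensional Toeplitz matrix is determined by its columns at two adjacent corner pixels. Three copies therefore suffice for single-coil MRI of real images along all sampling trajectories.
\end{remark}

\begin{remark}[An offset variant]
For diagonal matrices, the proof of (i) works with the explicit choice $V_i(\nu)=(s_i(\nu)^2+R^2)^{1/2}$. The proof of Proposition~\ref{prop:denoiser} also carries over, with $V(\nu)$ in place of $s(\nu)$ and $(x_i-m_i)^2+R^2$ in place of $(x_i-m_i)^2$ in \eqref{eq:loss}. This variant is therefore also defined by white-noise denoising, and it has the better rate and the error tolerance of Theorem~\ref{thm:copies}(i). Its copies, however, lie far from the data. Theorem~\ref{thm:main} shows that convergence in polynomially many steps needs no such offset.
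\end{remark}

\section{Conclusion and Future Work}

Making a denoiser proximal guarantees that PnP converges. We have shown that, with a second copy of the image, one proximal denoiser can also guarantee that the limit is the Bayes estimate and report its exact uncertainty. This holds for every prior with bounded support, and the denoiser is specified without reference to the forward operator. With one copy, no denoiser gives such a guarantee for all priors.

These results concern the ideal denoiser and its approximations, and they do not say that it is cheap to learn. The loss \eqref{eq:loss} is exponential, so its empirical version may have very large variance in high dimension. We give no sample complexity bound, no bound on the size of the LPN in Corollary~\ref{cor:lpn}, and no experiments. Some cost must remain in the worst case: polynomially many calls to $D$ compute posterior means, and the related problem of posterior sampling is cryptographically hard even for priors that are easy to denoise~\cite{Gupta}. Also, the lower bound in Theorem~\ref{thm:copies}(ii) is a worst-case statement over the data. The main open problem is to identify the image priors for which \eqref{eq:training} can be minimized efficiently. It would also be useful to know whether $\beta^2$ in Theorem~\ref{thm:main} can be replaced by $\beta$.

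\begin{thebibliography}{99}\small
\bibitem{Alberti} G.~S. Alberti, E.~De Vito, M.~Lassas, L.~Ratti, and M.~Santacesaria, \emph{Learning the optimal Tikhonov regularizer for inverse problems}, NeurIPS, 2021.
\bibitem{Diao} M.~Diao, K.~Balasubramanian, S.~Chewi, and A.~Salim, \emph{Forward-backward Gaussian variational inference via JKO in the Bures--Wasserstein space}, ICML, 2023.
\bibitem{DE} P.~Dupuis and R.~S. Ellis, \emph{A Weak Convergence Approach to the Theory of Large Deviations}, Wiley, 1997.
\bibitem{Fang} Z.~Fang, S.~Buchanan, and J.~Sulam, \emph{What's in a prior? Learned proximal networks for inverse problems}, ICLR, 2024.
\bibitem{FHH} I.~Fatkhullin, N.~He, and Y.~Hu, \emph{Stochastic optimization under hidden convexity}, arXiv:2401.00108.
\bibitem{Grib} R.~Gribonval, \emph{Should penalized least squares regression be interpreted as maximum a posteriori estimation?}, IEEE Trans. Signal Process., 59 (2011), pp.~2405--2410.
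\bibitem{GM} R.~Gribonval and P.~Machart, \emph{Reconciling ``priors'' \& ``priors'' without prejudice?}, NeurIPS, 2013.
\bibitem{Gupta} S.~Gupta, A.~Jalal, A.~Parulekar, E.~Price, and Z.~Xun, \emph{Diffusion posterior sampling is computationally intractable}, ICML, 2024.
\bibitem{HL} J.-B. Hiriart-Urruty and C.~Lemar\'echal, \emph{Fundamentals of Convex Analysis}, Springer, 2001.
\bibitem{Huber} P.~J. Huber, \emph{Robust Statistics}, Wiley, 1981.
\bibitem{Laumont} R.~Laumont, V.~De Bortoli, A.~Almansa, J.~Delon, A.~Durmus, and M.~Pereyra, \emph{Bayesian imaging using Plug \& Play priors: when Langevin meets Tweedie}, SIAM J. Imaging Sci., 15 (2022), pp.~701--737.
\bibitem{Liu} K.~Liu, \emph{Can one regularizer reproduce posterior means at two noise levels?}, arXiv:2609.13926, 2026.
\bibitem{Nish} T.~Nishiyama, \emph{A tight lower bound for the Hellinger distance with given means and variances}, arXiv preprint, 2020.
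\bibitem{OW} M.~Opper and O.~Winther, \emph{Expectation consistent approximate inference}, J. Mach. Learn. Res., 6 (2005), pp.~2177--2204.
\bibitem{Pesme} S.~Pesme, G.~Meanti, M.~Arbel, and J.~Mairal, \emph{MAP estimation with denoisers: convergence rates and guarantees}, arXiv:2507.15397, 2025.
\bibitem{PP25} H.~Pritchard and R.~Parhi, \emph{Nonasymptotic convergence rates for plug-and-play methods with MMSE denoisers}, arXiv:2510.27211, 2025.
\bibitem{PP} H.~Pritchard and R.~Parhi, \emph{Plug-and-play methods provably converge even with improperly trained denoisers: convergence by architectural design}, arXiv:2609.33087, 2026.
\bibitem{VAMP} S.~Rangan, P.~Schniter, and A.~K. Fletcher, \emph{Vector approximate message passing}, IEEE Trans. Inform. Theory, 65 (2019), pp.~6664--6684.
\bibitem{Salim} A.~Salim, A.~Korba, and G.~Luise, \emph{The Wasserstein proximal gradient algorithm}, NeurIPS, 2020.
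\bibitem{Venk} S.~V. Venkatakrishnan, C.~A. Bouman, and B.~Wohlberg, \emph{Plug-and-play priors for model based reconstruction}, IEEE GlobalSIP, 2013.
\bibitem{WJ} M.~J. Wainwright and M.~I. Jordan, \emph{Graphical models, exponential families, and variational inference}, Found. Trends Mach. Learn., 1 (2008), pp.~1--305.
\bibitem{Wolf} T.~Wolf, J.~Fadili, J.~Guo, and R.~Y. He, \emph{Physics matters in PnP: recovery guarantees with the MMSE and NN denoisers}, arXiv:2607.29525, 2026.
\end{thebibliography}

\end{document}
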